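# Solution Sets of Composite-convex Inequalities with Error Bounds and the Asplund Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed sets are solution sets of composite-convex inequalities that have an error bound. If the Banach space has a separable dual or is superreflexive, they are exactly the sets with the Shapiro first order contact property, and the error bound can be made global. In every non-Asplund space this fails in two ways. Some set with the contact property is not the solution set of any composite-convex inequality, even locally and without an error bound. Some approximately convex inequality with an error bound cannot be replaced by a composite-convex one with an error bound. Among separable spaces, the geometric characterization therefore holds exactly in the Asplund ones. The same examples show that the Asplund property is necessary for Spingarn's representation theorem and for the extension of $C^1$ functions from closed subspaces.

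## 1 Introduction

This paper asks which subsets of a Banach space can be described by a composite-convex inequality $f(g(x))\le 0$, with $f$ convex and $g$ continuously differentiable, in such a way that an error bound holds. Since Hoffman's theorem [9], error bounds have been the standard way to pass from the residual of a constraint to the distance to its solution set. They underlie exact penalization, multiplier rules and convergence rates. An error bound depends on how the set is described, so one would like to know which sets have a good description at all.

A necessary condition has been emerging for some time. Shapiro and Al-Khayyal [16] showed that, under Robinson's qualification, the preimage of a closed convex cone under a $C^1$ map has first order contact with its tangent cones. This property was studied in [15] and related to subsmoothness in [3]. Wei, Théra and Yao [21] made it the basis of a primal theory of error bounds. They characterize local error bounds, and compute their modulus, when the epigraph and the solution set have the contact property. They then verify these hypotheses for $f\circ g$ with $g$ metrically regular; see also [22]. They close by asking for a wider class of inequalities. This leaves open whether their geometric hypothesis covers anything that is not composite-convex.

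The answer depends on the space.

- If $X$ has a separable dual or is superreflexive, a closed set has the contact property if and only if it is the solution set of a composite-convex inequality with an error bound (Theorem 4.1). This is a converse to the theorem of Shapiro and Al-Khayyal.
- Every non-Asplund space contains a set with the contact property that no composite-convex inequality describes, even locally and without an error bound (Theorem 4.2).
- Every non-Asplund space carries an inequality that satisfies the hypotheses of [21, Theorem 4.2] and has an error bound, but whose solution set has no composite-convex description with an error bound (Theorem 4.3).

The closest earlier representation results concern functions. In $\mathbb R^n$, the locally Lipschitz approximately convex functions of Ngai, Luc and Théra [12] are the lower-$C^1$ functions, by Spingarn [17] and Daniilidis and Georgiev [5]. In superreflexive spaces, representations by suprema of smooth functions are known under a uniform modulus of approximate convexity; see Duda and Zajíček [7] and also [13]. In infinite dimensions the contact property supplies no uniform modulus, and a space with separable dual need not have a uniformly smooth norm.

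Our first counterexample also settles an extension question. Azagra, Fry and Keener [4] proved that $C^1$ functions extend from closed subspaces when $X^*$ is separable; see also [10]. Obstructions to extending smooth *norms* appear in [24]. We show that extension of $C^1$ functions fails, even locally, in every non-Asplund space. We know of no earlier converse to [4].

Section 2 fixes notation and states the results we quote. Section 3 develops the two main tools: a family of smooth majorants, and a maximum principle in non-Asplund spaces. Section 4 contains the main theorems.

## 2 Preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $B(a,r)$ for the open ball, $d(x,A)$ for the distance to $A$, and $[t]_+=\max\{t,0\}$. The term $C^1$ refers to Fréchet derivatives. The Bouligand tangent cone to $A$ at $u$ is $\mathbf T(A,u)$, and
$$\varphi'_H(u,h)=\liminf_{t\downarrow0,\ h'\to h}\frac{\varphi(u+th')-\varphi(u)}{t}.$$

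**Definition 2.1.** A set $A$ has the *Shapiro first order contact property* at $a\in A$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$d(x-u,\mathbf T(A,u))\le\varepsilon\|x-u\|\qquad\text{for all }x,u\in A\cap B(a,\delta).$$
A *Shapiro set* is a nonempty closed set with this property at each of its points. A *Shapiro function* is a locally Lipschitz function on an open set whose epigraph has this property at each point of the graph.

A function on an open set $U\subset X$ is *composite-convex* if it equals $f\circ g$, where $Y$ is a Banach space, $g:U\to Y$ is $C^1$, and $f:Y\to\mathbb R$ is convex and continuous. Locally, this covers the setting of [21], where $f$ may take the value $+\infty$ but $g(\bar x)\in\operatorname{int}\operatorname{dom}f$.

Put $S_\varphi=\{x:\varphi(x)\le0\}$. The inequality $\varphi\le0$ has a *local error bound* at $\bar x\in S_\varphi$ if, for some $\tau>0$,
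$$d(x,S_\varphi)\le\tau[\varphi(x)]_+ \tag{2.1}$$
for all $x$ near $\bar x$. The bound is *global* if (2.1) holds on $X$. None of these notions changes under an equivalent renorming.

We call a family $(v_i)_{i\in I}$ of $C^1$ functions on $U$ *equi-smooth* if, for each $a\in U$,
$$\sup_i\big(|v_i(a)|+\|\nabla v_i(a)\|\big)<\infty,\qquad \lim_{x\to a}\sup_i\|\nabla v_i(x)-\nabla v_i(a)\|=0 .$$
By the mean value theorem, $x\mapsto(v_i(x))_i$ is then a $C^1$ map into $\ell_\infty(I)$. Hence $\sup_i v_i$ is composite-convex.

A space is *Asplund* if all its separable subspaces have separable duals. A *bump* is a nonzero function with bounded support. The following facts are in [6, Chapters II, IV and VIII].

**Lemma 2.1.** *For separable $X$, the following are equivalent: $X^*$ is separable; $X$ has an equivalent norm that is $C^1$ away from $0$; $X$ has a $C^1$ bump. A superreflexive space has an equivalent uniformly smooth norm. Spaces with separable dual and superreflexive spaces admit locally finite $C^1$ partitions of unity.*

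The next lemma is the approximate projection theorem of Zheng and Ng [23]. Their functional is a Fréchet normal, and so is nonpositive on the Bouligand cone.

**Lemma 2.2.** *Let $S$ be a nonempty closed subset of an Asplund space, $x\notin S$ and $0<\gamma<1$. There are $u\in S$ and a norm-one functional $p$, nonpositive on $\mathbf T(S,u)$, such that*
$$\gamma\|x-u\|<\min\{d(x,S),\langle p,x-u\rangle\}.$$

Let $\mathcal D$ be the tree of finite $0$–$1$ words, ordered by extension $\preceq$. We use the following part of Stegall's theorem [18].

**Lemma 2.3.** *Let $X_0$ be separable with nonseparable dual. There are bounded families $(x_s)_{s\in\mathcal D}$ in $X_0$ and $(x^*_\beta)_{\beta\in\{0,1\}^{\mathbb N}}$ in $X_0^*$ such that*
$$\sum_{s\in\mathcal D}\ \sup_\beta\big|\langle x^*_\beta,x_s\rangle-\mathbf 1_{\{s\prec\beta\}}\big|<\tfrac12 .$$

A map $\pi:\mathcal D\to\mathcal D$ is a *strong embedding* if $\pi(si)\succeq\pi(s)i$ for $i=0,1$ and the length of $\pi(s)$ depends only on the length of $s$. Strong embeddings are closed under composition and form a Polish space under pointwise convergence. The last result we quote is Milliken's theorem [11]; see also [20, Chapter 6].

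**Lemma 2.4.** *Let $\mathcal A$ be a coanalytic set of strong embeddings. There is a strong embedding $\pi$ such that either $\pi\circ\pi'\in\mathcal A$ for every strong embedding $\pi'$, or $\pi\circ\pi'\in\mathcal A$ for none.*

## 3 Shapiro functions, smooth majorants and a maximum principle

A function $\varphi$ is *$\varepsilon$-convex* on a ball if
$$\varphi(\lambda x+(1-\lambda)y)\le\lambda\varphi(x)+(1-\lambda)\varphi(y)+\varepsilon\lambda(1-\lambda)\|x-y\|$$
for all $x,y$ in the ball and $\lambda\in[0,1]$. It is *approximately convex* [12] if, for each $\varepsilon>0$, it is $\varepsilon$-convex near each point. The first proposition is essentially known [3, 12]. We include a proof in the form we need.

**Proposition 3.1.** *For a locally Lipschitz function $\varphi$ on an open set $U$, the following are equivalent:*

*(i) $\varphi$ is a Shapiro function;*

*(ii) for each $a\in U$ and $\varepsilon>0$, all $x,u$ near $a$ satisfy*
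$$\varphi'_H(u,x-u)\le\varphi(x)-\varphi(u)+\varepsilon\|x-u\|; \tag{3.1}$$

*(iii) $\varphi$ is approximately convex.*

*In this case $\varphi'_H(u,\cdot)$ is the ordinary directional derivative and is continuous and sublinear. Moreover, (3.1) holds on any ball where $\varphi$ is $\varepsilon$-convex. Every composite-convex function is a Shapiro function.*

**Proof.** (i)⇒(ii). Let $L\ge1$ be a local Lipschitz constant. The tangent cone to the epigraph at $(u,\varphi(u))$ is the epigraph of the $L$-Lipschitz function $\varphi'_H(u,\cdot)$. So $\varphi'_H(u,h)-\alpha$ is at most $L$ times the distance from $(h,\alpha)$ to that cone. Take $(h,\alpha)=(x-u,\varphi(x)-\varphi(u))$, whose norm is at most $(1+L)\|x-u\|$.

(ii)⇒(iii). The restriction of $\varphi$ to a segment $[x,y]$ is differentiable at almost every $u=\lambda x+(1-\lambda)y$. At such a point, add (3.1) for $x$ and for $y$ with weights $\lambda$ and $1-\lambda$. The left sides cancel, which gives the inequality of $2\varepsilon$-convexity. It extends to all $\lambda$ by continuity.

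(iii)⇒(i). Let $(x,\alpha)$ and $(u,\beta)$ be points of the epigraph over a ball of $\varepsilon$-convexity. Then $(x-u,\alpha-\beta+\varepsilon\|x-u\|)$ is tangent to the epigraph at $(u,\beta)$.

On such a ball, for $0<t'<t$,
$$\frac{\varphi(u+t'h)-\varphi(u)}{t'}\le\frac{\varphi(u+th)-\varphi(u)}{t}+\varepsilon\|h\|.$$
This gives (3.1) and, since $\varepsilon$ is arbitrary near $u$, the existence of the directional derivative. That derivative is $\varepsilon$-convex for every $\varepsilon$, hence convex.

Finally, on a ball where $g-\nabla g(a)$ is $\varepsilon$-Lipschitz,
$$\|g(\lambda x+(1-\lambda)y)-\lambda g(x)-(1-\lambda)g(y)\|\le2\varepsilon\lambda(1-\lambda)\|x-y\|.$$
A continuous convex $f$ is locally Lipschitz, so $f\circ g$ satisfies (iii). □

An error bound can replace the regularity hypotheses of [16] and [21, Proposition 3.4] when one checks the contact property of a solution set.

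**Proposition 3.2.** *Let $\varphi$ be a Shapiro function satisfying (2.1) on an open set $V$. Then $S_\varphi$ has the Shapiro first order contact property at every point of $S_\varphi\cap V$.*

**Proof.** Write $S=S_\varphi$. Let $u\in V$ with $\varphi(u)=0$, and put $P=\varphi'_H(u,\cdot)$. If $P(h)\le0$, then $d(u+th,S)=o(t)$, so $h\in\mathbf T(S,u)$.

If $P(h)>0$, then for small $t>0$ there is $h_t$ with $u+th_t\in S$ and $\|h_t-h\|\le2\tau P(h)$. By (3.1), $\limsup_{t\downarrow0}P(h_t)\le0$. Hence some $h'$ satisfies $\|h'-h\|\le2\tau P(h)$ and $P(h')\le P(h)/2$. Iterating, we either reach or converge to a point where $P\le0$. Thus
$$d(h,\mathbf T(S,u))\le4\tau[P(h)]_+ .$$
For $x,u\in S$ near a given point, (3.1) now gives $d(x-u,\mathbf T(S,u))\le4\tau\varepsilon\|x-u\|$. If instead $\varphi(u)<0$, then $\mathbf T(S,u)=X$. □

To reverse this implication we must absorb the contact error into smooth functions, for all base points at once.

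**Proposition 3.3.** *Let $X$ have a separable dual or be superreflexive, and let $\Omega\subset X$ be bounded and open. Let $E:\Omega\times\Omega\to[0,\infty)$ satisfy $E(u,x)\le M\|x-u\|$. Suppose that for each $a\in\Omega$ and $\varepsilon>0$ we have $E(u,x)\le\varepsilon\|x-u\|$ for all $u,x$ near $a$. Then there is an equi-smooth family $(w_u)_{u\in\Omega}$ on $\Omega$ such that*
$$w_u(u)=0,\qquad w_u\ge E(u,\cdot),\qquad \lim_{u,x\to a}\nabla w_u(x)=0\quad(a\in\Omega).$$

The proof rests on the next lemma. Its separable case adapts the idea of Aharoni's embedding into $c_0$ [1], which is also used for smooth approximation in [8].

**Lemma 3.1.** *Let $X$ and $\Omega$ be as above, and let $r:\Omega\to(0,1]$ be $1$-Lipschitz. There is an equi-smooth family $(b_u)_{u\in\Omega}$ of nonnegative $C$-Lipschitz functions on $\Omega$, with $C$ depending only on $X$, such that*
$$b_u(u)=0,\qquad b_u(x)\ge\|x-u\|\quad\text{whenever }\|x-u\|\ge r(u).$$

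**Proof.** We may pass to a larger equivalent norm, so we use the norms of Lemma 2.1.

*Case 1: the norm is uniformly smooth.* Take a smooth nondecreasing function $\theta$ with $\theta(t)=0$ for $t\le1/2$ and $\theta(t)=t$ for $t\ge1$. Put
$$b_u(x)=r(u)\,\theta\big(\|x-u\|/r(u)\big).$$
Only equi-smoothness needs proof. The derivative $\Theta$ of $\theta(\|\cdot\|)$ is bounded and uniformly continuous. Fix $a$ and let $c=r(a)/4$. If $r(u)<c$, then $\|a-u\|>3c$, so $b_u=\|\cdot-u\|$ on $B(a,c)$. Consequently, for every $u$,
$$\nabla b_u(x)=\Theta\big((x-u)/\max\{r(u),c\}\big)\qquad(x\in B(a,c)).$$
These maps are equicontinuous.

*Case 2: $X$ is separable and the norm is $C^1$ away from $0$.* Let $(z_n)$ be dense in $\Omega$. Put $r_n=r(z_n)/100$ and $d_n=\|\cdot-z_n\|$. The balls $B(z_n,r_n)$ cover $\Omega$. On $\mathbb R^n$ define
$$F_n(t)=\big[\min\{3(t_1-r_1),\dots,3(t_{n-1}-r_{n-1}),\ t_n-r_n\}\big]_+ .$$
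Mollifying $[F_n-r_n/2]_+$ gives a smooth function $\mu_n$, $3$-Lipschitz for the maximum norm, with $[F_n-r_n]_+\le\mu_n\le F_n$. The function $\psi_n=\mu_n(d_1,\dots,d_n)$ vanishes on $B(z_m,r_m)$ for every $m\le n$. It is therefore $C^1$, and it is $3$-Lipschitz.

Let $\zeta_n$ be independent random variables with a smooth density supported in $[-1,1]$. For a finitely supported sequence $\xi$, set
$$N(\xi)=\mathbb E\,\sup_n\big[\,|\xi_n+r_n\zeta_n|-r_n\big]_+ .$$
Then $N$ is nonnegative and $1$-Lipschitz for the supremum norm. Also $N(0)=0$ and $N(\xi)\ge|\xi_n|-2r_n$ for all $n$. Define
$$b_u(x)=3N\big((\psi_n(x)-\psi_n(u))_n\big).$$
This function is $9$-Lipschitz and vanishes at $u$.

As a function of its first $m$ coordinates, $N$ is the convolution of a $1$-Lipschitz function with a fixed smooth kernel. Its first and second derivatives in those coordinates are thus bounded independently of the other coordinates. On $B(z_m,r_m)$ only $\psi_1,\dots,\psi_m$ can vary. Hence $(b_u)$ is equi-smooth.

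Now let $D=\|x-u\|\ge r(u)$. For $y\in\{x,u\}$ we have $r(y)\le 2D$, so
$$100r_m\le2D+d_m(y)\qquad\text{for all }m. \tag{3.2}$$
Let $n$ be the first index with $\min\{d_n(x),d_n(u)\}<D/4$. Name the two points $y,y'$ so that $d_n(y)<D/4$. Then $r_n\le0.03D$ and $\psi_n(y)\le0.25D$. On the other hand, $d_n(y')>3D/4$ and $d_m(y')\ge D/4$ for $m<n$. By (3.2), $F_n(d_1(y'),\dots,d_n(y'))\ge0.68D$, so $\psi_n(y')\ge0.65D$. Therefore $b_u(x)\ge3(0.4D-0.06D)\ge D$. □

*Proof of Proposition 3.3.* For $k\ge1$, let $r_k(a)$ be the supremum of those $t\in(0,1]$ for which $E(u,x)\le2^{-k}M\|x-u\|$ whenever $u,x\in\Omega\cap B(a,t)$. The function $r_k$ is positive and $1$-Lipschitz. Let $(b^k_u)$ be the family that Lemma 3.1 gives for $r_k$, and put
$$w_u=\sum_{k\ge1}2^{1-k}M\,b_u^k .$$
The series of derivatives converges uniformly in $(u,x)$, so $(w_u)$ is equi-smooth.

If $E(u,x)>0$, choose $k$ with $2^{-k}M\|x-u\|<E(u,x)\le2^{1-k}M\|x-u\|$. Then $\|x-u\|\ge r_k(u)$, and hence $w_u(x)\ge E(u,x)$. Finally, $w_u\ge0=w_u(u)$ gives $\nabla w_u(u)=0$. The last assertion follows from equicontinuity of the derivatives at $a$. □

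We turn to non-Asplund spaces. The next proposition provides a subspace with its own $C^1$ function $-\rho^2$ that violates a maximum principle obeyed by all Lipschitz Shapiro functions on the ambient space.

**Proposition 3.4.** *Let $X$ be non-Asplund. There are a closed subspace $Z\subset X$, a continuous seminorm $\rho$ on $Z$ with $\rho^2$ of class $C^1$, and $R>0$ with the following property. For every $\kappa>0$ and every Lipschitz Shapiro function $v$ on $B(0,R\kappa)\subset X$,*
$$v(0)\le\sup\{v(z):z\in Z\cap B(0,R\kappa),\ \rho(z)\ge\kappa\}. \tag{3.3}$$

We need one lemma. Its use of Ramsey theory follows Stern [19]. Let $\mathcal T$ be the tree of finite sequences of positive integers. For $t\ne\emptyset$, let $\mathbf 1_t\in\ell_\infty(\mathcal T)$ be the indicator of $\{s:s\succeq t\}$.

**Lemma 3.2.** *Let $X$ be non-Asplund. There are a closed subspace $X_0\subset X$, a Banach space $W$, a quotient map $Q:X_0\to W$, a bounded operator $J:W\to\ell_\infty(\mathcal T)$ and a bounded family $(y_t)_{t\ne\emptyset}$ in $W$ such that:*

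*(a) $y_{t^\frown n}\to0$ weakly as $n\to\infty$, for every $t\in\mathcal T$;*

*(b) $(y_t)$ is weakly Cauchy along every infinite branch;*

*(c) $Jy_t=\mathbf 1_t$.*

**Proof.** Suppose first that $X$ contains a copy $X_0$ of $\ell_1$. Let $W$ be the closed span of the $\mathbf 1_t$. It is separable, hence a quotient of $X_0$, and we give it the quotient norm. Take $y_t=\mathbf 1_t$ and let $J$ be the inclusion. Indicators of disjoint nonempty sets are equivalent to the unit basis of $c_0$. They are therefore weakly null and have weakly Cauchy partial sums. This gives (a) and (b).

Otherwise, let $W=X_0$ be a separable subspace with nonseparable dual, let $Q$ be the identity, and apply Lemma 2.3. For $i\in\{0,1\}$, call $(s_n)\subset\mathcal D$ an *$i$-chain* if $s_{n+1}\succeq s_ni$ for all $n$. Every $i$-chain equals $(\pi'(i^n))_n$ for some strong embedding $\pi'$.

Let $\mathcal A_i$ be the set of strong embeddings $\pi$ for which $(x_{\pi(i^n)1})_n$ is weakly Cauchy. Its complement is the projection of a Borel set along the weak\* compact metrizable ball of $X_0^*$, so $\mathcal A_i$ is coanalytic. By Rosenthal's theorem [14], every bounded sequence in $X_0$ has a weakly Cauchy subsequence. Hence for every $\pi$, some $\pi\circ\pi'$ lies in $\mathcal A_i$. Two applications of Lemma 2.4 now give $\pi$ such that the vectors $a_s=x_{\pi(s)1}$ are weakly Cauchy along every $0$-chain and every $1$-chain.

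Code $t=(n_1,\dots,n_l)$ by the word $c(t)=0^{2n_1+1}1\cdots0^{2n_l+1}1$, and put
$$y_{t^\frown n}=a_{s0}-a_s,\qquad\text{where } s=c(t)0^{2n}.$$
Since $(c(t)0^j)_j$ is a $0$-chain, (a) holds. Along a branch of $\mathcal T$, the successive words $s$ form a $0$-chain and the words $s0$ form a $1$-chain. This gives (b).

Let $\beta(t)$ be the branch through the words $\pi(c(t)0^j)$, $j\ge0$, and define $J_0y=(\langle x^*_{\beta(t)},y\rangle)_{t\in\mathcal T}$. For any word $s$, the branch $\beta(t')$ extends $\pi(s)1$ exactly when $s1\prec c(t')0^\infty$. For $s=c(t)0^{2n}$ this never happens, by parity. For the word $s0$ it happens exactly when $t^\frown n\preceq t'$. Lemma 2.3 therefore yields
$$\sum_{t\neq\emptyset}\|J_0y_t-\mathbf 1_t\|<\tfrac12 .$$
Write $t^-$ for the parent of $t$. The operator
$$A\xi=\xi+\sum_{t\ne\emptyset}\big(\xi(t)-\xi(t^-)\big)(J_0y_t-\mathbf 1_t)$$
on $\ell_\infty(\mathcal T)$ satisfies $\|A-I\|<1$ and $A\mathbf 1_t=J_0y_t$. So $J=A^{-1}J_0$ satisfies (c). □

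*Proof of Proposition 3.4.* Use Lemma 3.2, choose $C\ge1$ with $\|y_t\|<C$ for all $t$, and put $R=10C$. We will move along the tree in steps so short that $v$ hardly decreases, and then approximate the endpoint using only a fixed, sparse set of nodes. The resulting subspace resembles Amir's badly complemented subspaces of spaces of continuous functions [2].

*Step 1: construction of $Z$ and $\rho$.* Fix a map $\ell:\mathbb N\to\{1,\frac12,\frac14,\dots\}$ that takes each value infinitely often. Declare $\emptyset$ *marked*. If $s$ is marked, call $t=s^\frown(n_1,\dots,n_l)$ a *marked successor* of $s$ when
$$\sum_{i<l}\ell(n_i)<1\le\sum_{i\le l}\ell(n_i).$$
Such a node $t$ is also marked, and we put
$$\bar y_t=\frac{\sum_{i\le l}\ell(n_i)\,y_{s^\frown(n_1,\dots,n_i)}}{\sum_{i\le l}\ell(n_i)} .$$
Each marked $t\ne\emptyset$ is reached from $\emptyset$ through a unique sequence of marked successors $t_1,\dots,t_m=t$. Let $\mathcal M$ consist of those $t$ for which every convex combination of the vectors $\bar y_{t_j}-y_{t_j}$, $j<m$, has norm at least $1/t(1)$. Here $t(1)$ is the first entry of $t$, and the condition is vacuous if $m=1$.

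If $t_m\in\mathcal M$, then $t_1,\dots,t_m\in\mathcal M$. Along any infinite sequence of marked successors, (b) gives $\bar y_{t_j}-y_{t_j}\to0$ weakly. By Mazur's theorem the sequence leaves $\mathcal M$. Hence $\mathcal M$ contains no infinite chain.

Let $H$ be the closed span of $\{\mathbf 1_t:t\in\mathcal M\}$. Let $\mathcal K$ be the closure in $\{0,1\}^{\mathcal M}$ of the points $(\mathbf 1_t(s))_{t\in\mathcal M}$, $s\in\mathcal T$. Every point of $\mathcal K$ is the indicator of a chain in $\mathcal M$, so $\mathcal K$ is countable. Sending $\mathbf 1_t$ to the $t$-th coordinate function embeds $H$ isometrically in $C(\mathcal K)$. Thus $H^*$ is separable, and $H$ has an equivalent norm $|\cdot|\ge\|\cdot\|_\infty$ whose square is $C^1$. Put
$$Z=(JQ)^{-1}(H),\qquad\rho(z)=|JQz|.$$

To prove (3.3), rescale so that $\kappa=1$, and restrict $v$ to $X_0$. The restriction is approximately convex and $L$-Lipschitz for some $L\ge1$.

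*Step 2: one short step.* Let $\varepsilon>0$, and let $F\subset X_0$ be compact with $\|x\|\le6C$ on $F$. Call a value $r$ of $\ell$ *admissible* for $F$ if $v$ is $\varepsilon$-convex on $B(x,4Cr)$ for every $x\in F$. Admissible values exist by compactness.

We claim that for admissible $r$ and any $s\in\mathcal T$, there are arbitrarily large $n$ with $\ell(n)=r$, and corresponding $h\in X_0$, such that $Qh=y_{s^\frown n}$, $\|h\|\le3C$ and
$$v(x+\lambda rh)\ge v(x)-5C\varepsilon r\qquad(x\in F,\ 0\le\lambda\le1). \tag{3.4}$$

Choose a finite $\varepsilon r/(2L)$-net $\{x_i\}\subset F$. By the Hahn–Banach theorem there are linear functionals $p_i\le v'_H(x_i,\cdot)$, and $\|p_i\|\le L$. Lift $y_{s^\frown n}$ to $\tilde y_n\in X_0$ with $\|\tilde y_n\|<C$. Pass to an infinite subset of $\{n:\ell(n)=r\}$ on which each $\langle p_i,\tilde y_n\rangle$ oscillates by less than $\varepsilon/2$.

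By (a) and Mazur's theorem, some convex combination $c$ of these lifts satisfies $Qc=Qc'$ with $\|c'\|<\min\{1,\varepsilon/(2L)\}$. For any $n$ in the subset, put $h=\tilde y_n-c+c'$. Then $Qh=y_{s^\frown n}$, $\|h\|\le3C$ and $|\langle p_i,h\rangle|\le\varepsilon$. By (3.1),
$$v(x_i+\lambda rh)\ge v(x_i)-\varepsilon r-3C\varepsilon r .$$
Passing from the net to $F$ costs at most $\varepsilon r$. This proves (3.4).

*Step 3: reaching a marked successor.* Let $s$ be marked, and let $F$ be compact with $\|x\|\le3C$ on $F$. Start at the node $s$ with $e_0=0$. Given $e_i$, let $r_{i+1}$ be the largest admissible value for $F_i=F+[0,1]e_i$. Use Step 2 to pass to a child of the current node, with a vector $h_{i+1}$, and put $e_{i+1}=e_i+r_{i+1}h_{i+1}$. Stop when $\sum_i r_i\ge1$. Until then $\|e_i\|\le3C$, so Step 2 applies.

The process stops. Otherwise $\sum_i r_i\le1$, so $(e_i)$ converges and $\bigcup_iF_i$ is relatively compact. A single value would then be admissible for every $F_i$, contradicting $r_i\to0$.

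We end after $l$ steps at a marked successor $t$ of $s$, with $1\le\sum_i r_i<2$. The vector $w=e_l/\sum_i r_i$ satisfies $Qw=\bar y_t$ and $\|w\|\le3C$. Summing (3.4) gives
$$v(x+\lambda w)\ge v(x)-10C\varepsilon\qquad(x\in F,\ 0\le\lambda\le1). \tag{3.5}$$

*Step 4: conclusion.* Fix $\eta\in(0,1)$. Apply Step 3 repeatedly from $\emptyset$, obtaining marked nodes $t_j$ and vectors $w_j$. At stage $j$, take $F=\operatorname{conv}\{0,w_1,\dots,w_{j-1}\}$ and $10C\varepsilon=2^{-j}\eta$. Choose the very first child so that $t_1(1)>1/\eta$.

Let $t_{m+1}$ be the first of these nodes outside $\mathcal M$. There are convex coefficients $\lambda_1,\dots,\lambda_m$ with
$$\Big\|\sum_{j\le m}\lambda_j(\bar y_{t_j}-y_{t_j})\Big\|<\eta .$$
By (3.5), the point $x=\sum_j\lambda_jw_j$ satisfies $v(x)\ge v(0)-\eta$. Since $Q$ is a quotient map, there is $z\in X_0$ with $\|z-x\|<\eta$ and $Qz=\sum_j\lambda_jy_{t_j}$.

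Now $JQz=\sum_j\lambda_j\mathbf 1_{t_j}$ lies in $H$ and takes the value $1$ at $t_m$. Hence $z\in Z$ and $\rho(z)\ge1$. Also $\|z\|<R$ and $v(z)\ge v(0)-(1+L)\eta$. Letting $\eta\downarrow0$ proves (3.3). □

## 4 Main results

We begin with the characterization of solution sets.

**Theorem 4.1.** *Let $X$ have a separable dual or be superreflexive, and let $S\subset X$ be nonempty and closed.*

*(i) Let $\bar x\in S$. Then $S$ has the Shapiro first order contact property at all of its points near $\bar x$ if and only if it coincides near $\bar x$ with the solution set of a composite-convex inequality having a local error bound at $\bar x$.*

*(ii) $S$ is a Shapiro set if and only if it is the solution set of a composite-convex inequality with a global error bound. In that case, for each $\varepsilon\in(0,1)$ there are a Banach space $Y$, a closed convex cone $K\subset Y$ and a $C^1$ map $g:X\to Y$ such that*
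$$(1-\varepsilon)\,d(x,S)\le d(g(x),K)\le(1+\varepsilon)\,d(x,S)\qquad(x\in X). \tag{4.1}$$

**Proof.** Both "if" parts follow from Propositions 3.1 and 3.2.

(i) Let $\Omega$ be a ball about $\bar x$ on which $S$ has the contact property. For $u,x\in\Omega$, put $E(u,x)=d(x-u,\mathbf T(S,u))$ if both points lie in $S$, and $E(u,x)=0$ otherwise. Since $S$ is closed, Proposition 3.3 applies with $M=1$ and gives a family $(w_u)$.

Given $\varepsilon\in(0,1)$, choose $\delta$ such that $B(\bar x,3\delta)\subset\Omega$ and $\|\nabla w_u(x)\|\le\varepsilon$ for $u,x\in B(\bar x,3\delta)$. Let $I$ be the set of pairs $(u,p)$ with $u\in S\cap B(\bar x,3\delta)$, $\|p\|\le1$ and $p\le0$ on $\mathbf T(S,u)$. Define
$$v_{u,p}(x)=\langle p,x-u\rangle-w_u(x),\qquad\psi=\sup_{(u,p)\in I}[v_{u,p}]_+ .$$
The family $(v_{u,p})$ is equi-smooth, so $\psi$ is composite-convex.

For $x\in S\cap\Omega$ we have $\langle p,x-u\rangle\le E(u,x)\le w_u(x)$, so $\psi(x)=0$. Moreover, $\psi$ is $(1+\varepsilon)$-Lipschitz on $B(\bar x,3\delta)$. Hence $\psi\le(1+\varepsilon)d(\cdot,S)$ on $B(\bar x,\delta)$.

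Let $x\in B(\bar x,\delta)\setminus S$ and $\max\{\frac12,\varepsilon\}<\gamma<1$. The pair $(u,p)$ from Lemma 2.2 satisfies $\|x-u\|<2\delta$, so it belongs to $I$. For this pair,
$$v_{u,p}(x)\ge(\gamma-\varepsilon)\|x-u\|\ge(\gamma-\varepsilon)\,d(x,S).$$
Letting $\gamma\uparrow1$ gives
$$(1-\varepsilon)\,d(\cdot,S)\le\psi\le(1+\varepsilon)\,d(\cdot,S)\quad\text{on }B(\bar x,\delta). \tag{4.2}$$

(ii) Each $a\in X$ has a neighborhood $U_a$ and a $C^1$ map $g_a:U_a\to\ell_\infty(I_a)$ such that $\|[g_a(\cdot)]_+\|_\infty$ satisfies the two bounds of (4.2) on $U_a$. For $a\in S$ this was just proved. For $a\notin S$, use the constant $d(a,S)$.

Take a locally finite $C^1$ partition of unity $(\chi_j)$ with $\operatorname{supp}\chi_j\subset U_{a_j}$. Let $Y$ be the $\ell_1$-sum of the spaces $\ell_\infty(I_{a_j})$, let $K$ be its nonpositive cone, and put $g=(\chi_jg_{a_j})_j$. Then $g$ is $C^1$ and
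$$d(g(x),K)=\sum_j\chi_j(x)\,\|[g_{a_j}(x)]_+\|_\infty .$$
This gives (4.1), and $f=d(\cdot,K)$ is the required convex function. □

The next two theorems show how the characterization fails outside Asplund spaces. We use the fact that a closed subspace of finite codimension in a non-Asplund space is non-Asplund.

**Theorem 4.2.** *Let $X$ be non-Asplund.*

*(i) There is a Shapiro set $S\ni0$ that coincides on no neighborhood of $0$ with $S_\psi$ for any Shapiro function $\psi$. In particular, no composite-convex inequality describes $S$ near $0$.*

*(ii) There is a convex $C^1$ function on a closed subspace $Z\subset X$ that agrees near $0$ with the restriction of no $C^1$ function defined on a neighborhood of $0$ in $X$.*

**Proof.** (i) Write $X=X_1\times\mathbb R$ and apply Proposition 3.4 to $X_1$. Put
$$S=\{(z,r)\in Z\times\mathbb R:\ r\le\rho(z)^2\}.$$
In $Z\times\mathbb R$, the $C^1$ inequality $r-\rho(z)^2\le0$ has a global error bound. By Proposition 3.2, $S$ is a Shapiro set in $Z\times\mathbb R$, and hence in $X$.

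Suppose $S=S_\psi$ near $0$ for a Shapiro function $\psi$. For small $\kappa>0$, the function $v=\psi(\cdot,\kappa^2)$ is Lipschitz and approximately convex on $B(0,R\kappa)$. We have $v(0)>0$, since $(0,\kappa^2)\notin S$. But $v(z)\le0$ whenever $z\in Z\cap B(0,R\kappa)$ and $\rho(z)\ge\kappa$. This contradicts (3.3).

(ii) Apply Proposition 3.4 to $X$. If $F$ were a local $C^1$ extension of $\rho^2$, then (3.3) with $v=-F$ and small $\kappa$ would give $0\le-\kappa^2$. □

**Theorem 4.3.** *Let $X$ be non-Asplund. There is a Lipschitz Shapiro function on $X$ whose inequality has a global error bound, and whose solution set $S\ni0$ has the following property: no composite-convex inequality with a local error bound at $0$ has the same solutions near $0$. In particular, the function is not composite-convex near $0$.*

**Proof.** Write $X=X_1\times\mathbb R\times\mathbb R$. Let $X_0\subset X_1$ be a closed separable subspace with nonseparable dual.

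*Step 1: two auxiliary sequences.* Since $X_0$ is not reflexive, there is $x^{**}\in X_0^{**}$ with $d(x^{**},X_0)>1$. Put $R=\|x^{**}\|$. Let $F_n$ be increasing finite-dimensional subspaces with dense union in $X_0$. The norm of $x^{**}$ on $F_n^\perp$ is $d(x^{**},F_n)>1$. So we can choose $q_n\in F_n^\perp$ with $\|q_n\|\le1$ and $\langle x^{**},q_n\rangle<-1$.

The sequence $(q_n)$ is weak\* null. By Goldstine's theorem there are $y_m\in X_0$ with
$$\|y_m\|\le R,\qquad\langle q_n,y_m\rangle<-1\quad(n\le m). \tag{4.3}$$
Extend the $q_n$ to $X_1$ with the same norms, and subtract a weak\* cluster point of the extensions. This does not change them on $X_0$. The function $G=\sup_nq_n$ is then convex, $2$-Lipschitz and nonnegative on $X_1$, and $G(0)=0$.

Next choose $e_n\in X_1^*$ with $\|e_n\|\le1$ and $\sup_ne_n=\|\cdot\|$ on $X_0$. Put $M_1=e_1$ and
$$M_{m+1}=\tfrac12\Big(M_m+e_{m+1}+\sqrt{(M_m-e_{m+1})^2+4^{-m}}\Big).$$
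These functions are $C^1$, $1$-Lipschitz and increasing in $m$, and $e_m\le M_m\le\|\cdot\|+\frac12$.

*Step 2: the function.* Take $C^1$ functions $\chi,\beta:\mathbb R\to[0,1]$ as follows. The function $\chi$ is nondecreasing and $1$-Lipschitz, equals $0$ on $(-\infty,1]$, and equals $1$ on $[3,\infty)$. The function $\beta$ is $2$-Lipschitz, is supported in $[1,3]$, and has $\beta(2)=1$.

Put $t_k=4^{-k}$ for $k\ge1$. For $\xi=(x,s)\in X_1\times\mathbb R$ and $z\in X_1$, define
$$\lambda_{k,m}(\xi)=\beta(s/t_k)\,\chi\big(M_m(x/t_k)\big),\qquad G_{k,m}=\max\{q_1,\dots,q_m,\,G-t_k^2\},$$
$$\Phi(\xi,z)=G(z)-\sum_{k,m\ge1}\lambda_{k,m}(\xi)\big(G_{k,m+1}(z)-G_{k,m}(z)\big),\qquad\varphi(x,s)=\Phi((x,s),x).$$
Note that $G-t_k^2\le G_{k,m}\uparrow G$ as $m\to\infty$, and that $\lambda_{k,m}$ increases with $m$.

For fixed $\xi$, at most one $k$ contributes. With $\lambda_{k,0}=0$, summation by parts gives
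$$\Phi(\xi,\cdot)=G-\sum_{m\ge1}\big(\lambda_{k,m}(\xi)-\lambda_{k,m-1}(\xi)\big)(G-G_{k,m}).$$
This is a convex combination of $G$ and the $G_{k,m}$. So $\Phi(\xi,\cdot)$ is convex and $2$-Lipschitz, and
$$\lambda_{k,m}(\xi)=1\quad\Longrightarrow\quad\Phi(\xi,\cdot)\le G_{k,m}. \tag{4.4}$$

Now differentiate the series with respect to $\xi$. Since $\|\nabla\lambda_{k,m}\|\le2/t_k$, the terms with $k>k_0$ or $m\ge m_0$ contribute at most
$$\sum_{k>k_0}2t_k+\sum_{k\le k_0}\frac2{t_k}\,(G-G_{k,m_0})(z).$$
This bound is continuous in $z$, and at any given $z$ it is small if $k_0$ and then $m_0$ are large. Hence $\nabla_\xi\Phi$ exists and is jointly continuous. Its norm is at most $\sum_k2t_k<1$, so $\varphi$ is $3$-Lipschitz.

Fix $\xi_0=(x_0,s_0)$ and $\varepsilon>0$. Near $(\xi_0,x_0)$, the function $\Phi(\xi,z)-\langle\nabla_\xi\Phi(\xi_0,x_0),\xi\rangle$ is convex in $z$ and $\varepsilon$-Lipschitz in $\xi$. Applying convexity in $z$ and then the Lipschitz bound in $\xi$ shows that $\varphi$ is $2\varepsilon$-convex near $\xi_0$.

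Thus $\varphi(x,s)-r$ is a Lipschitz Shapiro function on $X$. Its inequality has a global error bound with constant $1$, and its solution set is $S=\operatorname{epi}\varphi$.

*Step 3: consequences of a composite-convex description.* Suppose that $\psi$ is composite-convex, and that near $0$ we have $S_\psi=S$ and $d(\cdot,S)\le\tau[\psi]_+$. The function $\Psi(x,s,r)=3\tau[\psi(x,s,r)]_++r$ is composite-convex, say $\Psi=f\circ g$. Near $0$,
$$\Psi(x,s,r)\ge\varphi(x,s),\qquad\text{and}\qquad\Psi(x,s,r)=r\ \text{ on }S.$$
Near $(0,2t_k)$ we have $\varphi(x,s)=G(x)\ge0$. So for large $k$, the point $a_k=(0,2t_k,0)$ is a local minimizer of $\Psi$, with value $0$.

The convex function $h\mapsto f(g(a_k)+\nabla g(a_k)h)$ has the same directional derivatives at $0$ as $\Psi$ has at $a_k$. It is therefore minimal at $0$. The convex chain rule gives $y_k^*\in\partial f(g(a_k))$ with $y_k^*\circ\nabla g(a_k)=0$. Put
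$$v_k=\langle y_k^*,g(\cdot)-g(a_k)\rangle ,\qquad\text{so that } v_k\le\Psi .$$
The $y_k^*$ are bounded, and $\nabla g$ is continuous at $0$. Hence there is a ball about $0$ on which, for all large $k$, the function $v_k$ is $\eta$-Lipschitz with $\eta=1/(4(R+1))$.

*Step 4: the contradiction.* Fix a large $k$ and put $\sigma=t_k^2/(R+1)$. The map
$$A(x)=\big(v_k(x,2t_k,0),\ \langle q_1,x\rangle,\ \langle q_2,x\rangle,\dots\big)$$
is $C^1$ from $X_0\cap B(0,5t_k)$ into $c_0$, and $A(0)=0$.

There is $x\in X_0$ with $\|x\|=4t_k$ and $\|A(x)\|_\infty<\sigma/4$. To see this, take a $C^1$ function $b$ on $c_0$ with $b(0)=1$ that vanishes outside $B(0,\sigma/8)$. If no such $x$ existed, $b\circ A$ would vanish on a neighborhood of the sphere $\|x\|=4t_k$. Setting it equal to zero outside that sphere would give a $C^1$ bump on $X_0$, contrary to Lemma 2.1.

Choose $m$ with $\langle e_m,x\rangle>\frac72t_k$, and put $x'=x+\sigma y_m$. Since $\|x'-x\|\le t_k^2$, we have $\lambda_{k,m}(x',2t_k)=1$. By (4.3),
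$$\langle q_n,x'\rangle\le-\tfrac34\sigma\quad(n\le m),\qquad G(x')-t_k^2\le\tfrac14\sigma+R\sigma-(R+1)\sigma=-\tfrac34\sigma .$$
By (4.4), the point $a'=(x',2t_k,-\frac34\sigma)$ belongs to $S$. Therefore $v_k(a')\le\Psi(a')=-\frac34\sigma$. But the Lipschitz bound gives
$$v_k(a')\ge v_k(x,2t_k,0)-\eta(R+1)\sigma\ge-\tfrac12\sigma,$$
a contradiction. □

For separable spaces, these results combine into a complete answer.

**Theorem 4.4.** *For a separable Banach space $X$, the following are equivalent:*

*(i) $X$ is Asplund, that is, $X^*$ is separable;*

*(ii) every Shapiro set in $X$ is the solution set of a composite-convex inequality with a global error bound;*

*(iii) every Shapiro set in $X$ coincides, near each of its points, with $S_\varphi$ for some Shapiro function $\varphi$;*

*(iv) whenever the inequality of a Shapiro function has a local error bound at a point, some composite-convex inequality has the same solutions nearby and a local error bound at that point;*

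*(v) every Shapiro function on an open subset of $X$ is locally composite-convex;*

*(vi) every real $C^1$ function on a closed subspace of $X$ has a $C^1$ extension to $X$.*

**Proof.** Theorem 4.1 and Proposition 3.1 give (i)⇒(ii)⇒(iii), and Theorem 4.2(i) gives (iii)⇒(i). The implication (i)⇒(vi) is the theorem of [4], and Theorem 4.2(ii) is its converse. Clearly (v)⇒(iv), and Theorem 4.3 gives (iv)⇒(i).

For (i)⇒(v), let the Shapiro function $\varphi$ be $L$-Lipschitz on a ball $\Omega$. For each $u\in\Omega$, choose a linear functional $p_u\le\varphi'_H(u,\cdot)$. By (3.1), Proposition 3.3 applies with $M=2L$ to
$$E(u,x)=[\varphi(u)+\langle p_u,x-u\rangle-\varphi(x)]_+ .$$
The functions $\varphi(u)+\langle p_u,\cdot-u\rangle-w_u$ form an equi-smooth family. Each lies below $\varphi$ and touches it at $u$, so their supremum is $\varphi$. □

*Remark 4.1.* The inequality of Theorem 4.3 satisfies all the hypotheses of [21, Theorem 4.2], so the primal formula for the error bound modulus holds for it. In every non-Asplund space, that formula therefore reaches solution sets that no composite-convex inequality with an error bound describes.

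The following example shows that the error bound in Theorem 4.1 cannot be replaced by metric regularity of $g$, the hypothesis used in [21].

**Example 4.1.** The inequality $|x_2|-x_1^2\le0$ in $\mathbb R^2$ is composite-convex and has a global error bound with constant $1$. So its solution set $S$ is a Shapiro set.

Suppose that $S=g^{-1}(A)$ near $0$, with $A$ closed and convex and $g$ a $C^1$ map that is metrically regular at $0$. Then $\nabla g(0)$ is onto, so a local diffeomorphism carries $S$ to a convex subset of $\mathbb R^2$. That convex set has interior points, and so do all its tangent cones. This is impossible, because $\mathbf T(S,0)=\mathbb R\times\{0\}$.

## 5 Conclusions

In spaces with separable dual and in superreflexive spaces, including all Hilbert spaces, the Shapiro first order contact property describes exactly the solution sets of composite-convex inequalities with an error bound. In every non-Asplund space, both steps of this description fail: from a Shapiro set to a Shapiro function, and from a Shapiro function to a composite-convex one. Among separable spaces, each step characterizes the Asplund property, as does the extension of $C^1$ functions from subspaces. We have not decided whether Theorem 4.1 holds in nonseparable Asplund spaces that are not superreflexive. Its local part extends to any Asplund space in which Lemma 3.1 holds.
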